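# Noise Symmetry and Regression Consistency of Minimum Error Entropy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimum error entropy (MEE) principle needs symmetric noise to recover the regression function when the noise level varies with the input. For Shannon's entropy, and for Rényi's entropy of every order other than 2, it does: a bounded noise density that works for all scale functions is symmetric. Order 2, the one used in practice, is the only exception. A log-concave density works for this order exactly when its mean is a mode and its two flanks are homometric. We construct noise of arbitrarily large skewness for which the empirical MEE algorithm with vanishing bandwidth is regression consistent under every scale function. If the noise level varies only within a prescribed ratio, asymmetric log-concave noise is possible precisely for the orders 2, 3, 4, …. The exception at order 2 disappears when the bandwidth is held fixed.

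## 1 Introduction

The MEE principle of information theoretic learning fits a model by making the distribution of its errors as concentrated as possible [12]. It is often recommended for heavy tailed or skewed noise; see for instance [15]. Its target, however, need not be the regression function.

Fan, Hu, Wu and Zhou [5] proved that the regression function minimizes the quadratic error entropy whenever the noise is independent of the input. They also gave a heteroskedastic counterexample. Consistency can be restored by sending the bandwidth to infinity [5, 6], but the algorithm then imitates least squares. The other positive results we know for heteroskedastic models all assume symmetry. Symmetric unimodal noise was treated by Chen and Geman [4] for Shannon's entropy and by Chen, Wang, Zheng and Príncipe [3] for Rényi's entropies. The two classes treated with a fixed bandwidth in [5] are symmetric as well.

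The purpose of this paper is to decide whether symmetry is necessary. We work with the standard model of heteroskedasticity,
$$Y=f^*(X)+\sigma(X)\zeta,\qquad \mathbf E\zeta=0. \tag{1.1}$$
Here $X$ has distribution $\rho_X$ on a metric space $\mathcal X$, and $\zeta$ is independent of $X$ with density $p$. The error $E=Y-f(X)$ has density
$$p_E(z)=\int_{\mathcal X}\frac1{\sigma(x)}\,p\Big(\frac{z+f(x)-f^*(x)}{\sigma(x)}\Big)\,d\rho_X(x). \tag{1.2}$$
Its entropy of order $\alpha>0$ is
$$\mathscr R_\alpha(f)=\frac1{1-\alpha}\log\int p_E^\alpha\quad(\alpha\ne1),\qquad \mathscr R_1(f)=-\int p_E\log p_E .$$

Let $G_h$ be the centered Gaussian density with standard deviation $h$. Given an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ and a hypothesis space $\mathcal H$, the MEE algorithm minimizes an estimate of $\mathscr R_2$:
$$f_{\mathbf z}=\arg\max_{f\in\mathcal H}\sum_{i,j=1}^nG_h\big(y_i-f(x_i)-y_j+f(x_j)\big).$$
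As in [5], it is called *regression consistent* if $\min_{b\in\mathbb R}\|f_{\mathbf z}+b-f^*\|_{L^2_{\rho_X}}\to0$ in probability.

We make two main contributions.

(i) We prove a converse to [3, 4]. If $\alpha\neq2$ and $f^*$ minimizes $\mathscr R_\alpha$ for every scale function, then $p$ is symmetric. No smoothness or shape condition on $p$ is needed.

(ii) We show that this converse is false for $\alpha=2$, and we characterize the log-concave exceptions. To our knowledge, this gives the first asymmetric noise laws for which the algorithm with $h\to0$ is known to be regression consistent under every scale function.

Several earlier ideas are related to ours. The interplay of asymmetry and heteroskedasticity is a familiar source of bias in robust regression [2]. The closest characterization we know is Burdick's [1]: i.i.d. variables with a fractional moment are symmetric if $\mathbf P(\zeta+a\zeta'>0)=1/2$ for all real $a$. Our problem at order 2 concerns modes rather than medians, and only negative $a$ occur.

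Distinct objects with the same autocorrelation are called homometric in crystallography. Our examples use the classical device of reflecting one convolution factor [10, 13]; compare also [9]. Recovery up to translation from triple correlations is a known principle [7, 8]. The use of nonvanishing binomial coefficients in Section 5 follows Rudin's equimeasurability theorem [14].

## 2 Main results

This section contains the statements, and the proofs follow in later sections. We begin with the standing assumptions.

**Definition 2.1.** A *noise density* is a bounded probability density $p$ with $\int|z|p(z)dz<\infty$ and $\int zp(z)dz=0$. When an order $\alpha<1$ is considered, we also require $\int p^\alpha<\infty$. A *scale model* is a model (1.1) in which $p$ is a noise density, $f^*$ is bounded, and $0<\inf\sigma\le\sup\sigma<\infty$.

We identify densities that agree almost everywhere and write $m=\|p\|_\infty$. Primes on random variables denote independent copies.

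**Definition 2.2.** For $1<\kappa\le\infty$, let $\mathcal C_\alpha(\kappa)$ be the set of noise densities $p$ with the following property: $f^*$ minimizes $\mathscr R_\alpha$ over all measurable functions in every scale model with noise density $p$ and $\sup\sigma/\inf\sigma<\kappa$.

In this notation, the theorems of [3, 4] give
$$p\text{ symmetric and unimodal}\ \Longrightarrow\ p\in\mathcal C_\alpha(\infty). \tag{2.1}$$
Our first main result is the converse.

**Theorem 2.3.** *Let $\alpha\ne2$.*

*(i) Every density in $\mathcal C_\alpha(\infty)$ is symmetric. In particular, a unimodal noise density belongs to $\mathcal C_\alpha(\infty)$ if and only if it is symmetric.*

*(ii) If $\alpha\le1$ and $\{p>0\}$ is a bounded interval, then $p\in\mathcal C_\alpha(\infty)$ if and only if $p$ is symmetric and unimodal.*

At order 2, a weaker condition takes the place of symmetry.

**Definition 2.4.** Let $p$ be a unimodal density that has a mode at 0 and is continuous there. Its *flank variables* are positive random variables $R$ and $L$ with
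$$p(z)=m\,\mathbf P(R>z),\qquad p(-z)=m\,\mathbf P(L>z),\qquad z>0 .$$
The flanks are *homometric* if $R/R'$ and $L/L'$ have the same distribution.

Symmetry means that $R$ and $L$ have the same law. Homometry asks only that the characteristic functions of $\log R$ and $\log L$ have the same modulus.

**Theorem 2.5.** *A log-concave noise density belongs to $\mathcal C_2(\infty)$ if and only if it has a mode at 0 and its flanks are homometric.*

To pass to the algorithm, we follow [5] and call $\mathcal H$ *admissible* if:

1. it consists of continuous functions bounded by a constant $M$;
2. its empirical $\ell_2$ covering numbers satisfy $\log\mathcal N_2(\mathcal H,\varepsilon)\le c\varepsilon^{-s}$ for some $c>0$ and $0<s<2$;
3. it contains $f^*$ and a minimizer of $\mathscr R_2$.

For such a space, [5, Theorem 2.3] shows that $\mathscr R_2(f_{\mathbf z})\to\min\mathscr R_2$ in probability provided
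$$h\to0,\qquad h^2\sqrt n\to\infty. \tag{2.2}$$
Our next result shows that the exception at order 2 really occurs, even far from symmetry.

**Theorem 2.6.** *Let $\varepsilon>0$. The class $\mathcal C_2(\infty)$ contains*

*(i) a positive, infinitely differentiable, log-concave density with $\mathbf E\zeta^3\ne0$;*

*(ii) a unimodal density with exponential tails, $\mathbf P(\zeta>0)<\varepsilon$, and $\mathbf E\zeta^3/(\mathbf E\zeta^2)^{3/2}>1/\varepsilon$.*

*For these densities, the MEE algorithm with bandwidth (2.2) is regression consistent in every scale model and for every admissible $\mathcal H$.*

The proof of Theorem 2.3 uses very unequal noise levels. The next theorem determines when mild heteroskedasticity is enough to force symmetry.

**Theorem 2.7.** *The class $\mathcal C_\alpha(\kappa)$ contains an asymmetric log-concave density if and only if either $\alpha=2$, or $\alpha\in\{3,4,\dots\}$ and $\kappa<\infty$.*

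Finally we consider a fixed bandwidth. The algorithm then aims at the information error $\mathcal E_h(f)=-\mathbf E\,G_h(E-E')$ of [5].

**Proposition 2.8.** *(i) If the noise density $p$ is asymmetric, then for every $h>0$ there is a scale model in which $f^*$ does not minimize $\mathcal E_h$.*

*(ii) Consider a scale model in which $\sigma(X)$ is not almost surely constant and some odd moment of $\zeta$ is finite and nonzero. The set of $h$ for which $f^*$ minimizes $\mathcal E_h$ is bounded and can accumulate only at 0.*

## 3 Symmetry for orders other than two

In this section we prove Theorem 2.3. Put $\Phi(u)=u^\alpha/(\alpha(\alpha-1))$ for $\alpha\ne1$, and $\Phi(u)=u\log u$ for $\alpha=1$. Then $\Phi''(u)=u^{\alpha-2}$, and minimizing $\mathscr R_\alpha$ means maximizing $\int\Phi(p_E)$.

Let $p\in\mathcal C_\alpha(\kappa)$. Applying (1.2) on a finite input space gives
$$\int\Phi\Big(\sum_iw_i\,p(\lambda_i(z+t_i))\Big)dz\le\int\Phi\Big(\sum_iw_i\,p(\lambda_iz)\Big)dz \tag{3.1}$$
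for all $w_i\ge0$, $t_i\in\mathbb R$ and $\lambda_i>0$ with $\max\lambda_i/\min\lambda_i<\kappa$. The weights need no normalization, since the two sums have the same integral. Both sides are finite, because $\Phi(p)$ is integrable under Definition 2.1 and $\sum\Phi(u_i)\le\Phi(\sum u_i)\le C\sum u_i$ for bounded $u_i\geq0$.

We write $\Delta(b,u)=\Phi(b+u)-\Phi(b)$. For $u>0$ this is strictly increasing in $b\ge0$. Hence $|\Delta(b,u)|\le C(u+|\Phi(u)|)$ when $b$ and $u$ are bounded. This bound justifies the uses of dominated convergence below.

**Lemma 3.1.** *Let $p\in\mathcal C_\alpha(\infty)$. Then $p(\varepsilon\,\cdot)\to m$ locally in measure as $\varepsilon\downarrow0$. Moreover, if $\mu$ is a finite positive measure on $(0,\infty)$ and $q(z)=\int p(\lambda z)d\mu(\lambda)$, then*
$$\mathbf E\,\Phi'\big(m+q(\zeta+t)\big)\le\mathbf E\,\Phi'\big(m+q(\zeta)\big),\qquad t\in\mathbb R. \tag{3.2}$$

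*Proof.* Apply (3.1) to $p(\varepsilon z)$ and $p(z)$, shifting the first by $z_0/\varepsilon$. Subtracting $\int\Phi(p(\varepsilon z))dz$ gives
$$\int\Delta\big(p(z_0+\varepsilon z),p(z)\big)dz\le\int\Delta\big(p(\varepsilon z),p(z)\big)dz\le\int\Delta\big(m,p(z)\big)dz .$$
If $z_0$ is a Lebesgue point of $p$, the first integral tends to $\int\Delta(p(z_0),p(z))dz$. Since $p(z_0)$ can be arbitrarily close to $m$, the second integral tends to the third. By strict monotonicity of $\Delta$, we get $p(\varepsilon\zeta)\to m$ in probability.

The same then holds for $p(\varepsilon S\zeta)$, where $S$ is an independent exponential variable. As $\zeta$ takes both signs, $S\zeta$ has a positive density on $\mathbb R\setminus\{0\}$. This proves the first assertion.

Next let $\mu$ have finite support. Apply (3.1) to $p(\varepsilon z)+q(z)+wp(z)$, shifting only the last term. Subtract $\int\Phi(p(\varepsilon z))dz$ and let $\varepsilon\to0$:
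$$\int\Delta\big(m,q(z)+wp(z-t)\big)dz\le\int\Delta\big(m,q(z)+wp(z)\big)dz .$$
The two sides agree at $w=0$, and comparing their right derivatives there gives (3.2). By continuity of dilations in $L^1$, a general $q$ is a limit in $L^1_{\rm loc}$ of uniformly bounded finite sums of this kind. So (3.2) holds in general. ∎

Taking $q(z)=wp(\lambda z)$ in (3.2) and letting $w\to0$, we obtain
$$\mathbf E\,p(\lambda(\zeta+t))\le\mathbf E\,p(\lambda\zeta),\qquad\lambda>0,\ t\in\mathbb R. \tag{3.3}$$

We wish to differentiate (3.2) in $t$. Averaging over dilations smooths $p$ away from the origin, but it could leave infinite variation at the origin. The next lemma uses (3.3) to avoid this. Put
$$F_\pm(y)=p(\pm e^y)/m,\qquad y\in\mathbb R,$$
and write $\widehat u(\xi)=\int u(y)e^{-\mathrm iy\xi}dy$.

**Lemma 3.2.** *If a noise density satisfies (3.3), then there is a probability density $\omega$ in the Schwartz class such that $F_+*\omega'$ and $F_-*\omega'$ are integrable.*

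*Proof.* Let $W$ be a random variable with a bounded density and a finite mean. Let $k_W^\pm$ be the density of the measure $\mathbf P(-\log|W|\in\cdot\,,\ \pm W>0)$. Then $\int(1+|y|)k_W^\pm(y)dy<\infty$, and
$$A_W(y):=m^{-1}\mathbf E\,p(e^yW)=(F_+*k_W^++F_-*k_W^-)(y).$$
Choose $t$ so large that
$$\mathbf P(\zeta-t>0)<\mathbf P(\zeta>0)<\mathbf P(\zeta+t>0),\qquad \mathbf E\log|\zeta\pm t|>\mathbf E\log|\zeta| .$$
Let $T$ be independent of $\zeta$ and take the values $\pm t$, with positive probabilities chosen so that $\mathbf P(\zeta+T>0)=\mathbf P(\zeta>0)$. Define
$$a_\pm=k_\zeta^\pm-k_{\zeta+t}^\pm,\qquad b_\pm(y)=\int_{-\infty}^y\big(k_\zeta^\pm-k_{\zeta+T}^\pm\big).$$
The last integrands have integral zero and finite first moments, so $b_\pm\in L^1$. We have
$$D_1:=A_\zeta-A_{\zeta+t}=F_+*a_++F_-*a_-,$$
$$D_2:=A_\zeta-A_{\zeta+T}=(F_+*b_++F_-*b_-)' .$$
By (3.3), $0\le\mathbf P(T=t)D_1\le D_2$. Thus $D_2$ is a nonnegative derivative of a bounded function. It is therefore integrable, and so is $D_1$.

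For a Schwartz function $\omega$, the bounded functions $v_\pm=F_\pm*\omega'$ satisfy
$$v_+*a_++v_-*a_-=D_1*\omega',\qquad v_+*b_++v_-*b_-=D_2*\omega .$$
The right sides are integrable. Eliminating one unknown shows that $v_\pm*d\in L^1$, where $d=a_+*b_--a_-*b_+$. Since $\int a_-=-\int a_+$,
$$\widehat d(0)=\big(\mathbf P(\zeta>0)-\mathbf P(\zeta+t>0)\big)\big(\mathbf E\log|\zeta|-\mathbf E\log|\zeta+T|\big)\ne0 .$$

By the local form of Wiener's lemma, there is $d_1\in L^1$ with $\widehat d\,\widehat{d_1}=1$ on a neighborhood of 0. Take a Schwartz probability density $\omega$ whose Fourier transform is supported in this neighborhood. Then $\omega'=\omega'*d*d_1$, and hence $v_\pm=(v_\pm*d)*d_1\in L^1$. ∎

We can now prove the first main result.

*Proof of Theorem 2.3.* Sufficiency in both parts is (2.1). Let $p\in\mathcal C_\alpha(\infty)$.

(i) Take $\omega$ from Lemma 3.2, and put $Q_\pm=F_\pm*\omega$ and $u_\pm=-Q_\pm'$. Lemma 3.1 gives $Q_\pm(-\infty)=1$, while $\int F_\pm(y)e^ydy<\infty$ gives $Q_\pm(+\infty)=0$. So $u_\pm$ are real, bounded, continuous and integrable, with integral 1.

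The function
$$q(z)=m^{-1}\int p(e^{-v}z)\omega(v)dv$$
satisfies $q(\pm e^y)=Q_\pm(y)$. With $q(0)=1$, it is absolutely continuous and $q'\in L^1$.

For $s_1,s_2\in\mathbb R$ let $q_j(z)=q(e^{s_j}z)$. Apply (3.2) to $w_1q_1+w_2q_2$. Its left side is now continuously differentiable in $t$, so
$$\int p\;\Phi''(m+w_1q_1+w_2q_2)\,(w_1q_1'+w_2q_2')\,dz=0,\qquad w_1,w_2\ge0 .$$
The coefficient of $w_1w_2$ is $(\alpha-2)m^{\alpha-3}\int p\,(q_1q_2)'$. Because $\alpha\ne2$, we conclude that $\int p\,(q_1q_2)'=0$.

As $s_1$ and $s_2$ are arbitrary, $p$ may be replaced in this identity by any of its dilates, and hence by $q$. Split the integral at 0, substitute $z=\pm e^y$, and integrate by parts. The boundary terms cancel, leaving
$$\int u_+(y)Q_+(y+s_1)Q_+(y+s_2)dy=\int u_-(y)Q_-(y+s_1)Q_-(y+s_2)dy .$$
Differentiating in $s_1$ and $s_2$ and taking Fourier transforms gives
$$\widehat{u_+}(\xi_1)\widehat{u_+}(\xi_2)\widehat{u_+}(-\xi_1-\xi_2)=\widehat{u_-}(\xi_1)\widehat{u_-}(\xi_2)\widehat{u_-}(-\xi_1-\xi_2).$$
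Near 0, the quotient $\chi=\widehat{u_-}/\widehat{u_+}$ is continuous and $\chi(0)=1$. The case $\xi_2=0$ gives $|\chi|=1$, and the general case then gives $\chi(\xi_1+\xi_2)=\chi(\xi_1)\chi(\xi_2)$. Thus $\chi(\xi)=e^{-\mathrm i\gamma\xi}$ near 0 for some real $\gamma$.

Consider the bounded function $U=F_--F_+(\cdot-\gamma)$. We have shown that $\widehat{U*\omega'}$ vanishes near 0. Hence the distribution $\widehat U$ vanishes on some interval $(0,\delta)$.

Let $\varphi\ne0$ be a Schwartz function with $\widehat\varphi$ supported in $[-\delta/4,\delta/4]$. Then $\widehat{U\varphi}$ vanishes on $(\delta/4,3\delta/4)$. Since $\int|U\varphi|(1+e^y)dy<\infty$, this transform is continuous on the strip $0\le\operatorname{Im}\xi\le1$ and holomorphic inside it. By Schwarz reflection it vanishes identically. The zeros of $\varphi$ are isolated, so $U=0$ almost everywhere. That is,
$$p(-z)=p(e^{-\gamma}z),\qquad z>0. \tag{3.4}$$
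Now $0=\mathbf E\zeta=(1-e^{2\gamma})\int_0^\infty zp(z)dz$. So $\gamma=0$ and $p$ is symmetric.

(ii) By (i), $p$ is symmetric and $\{p>0\}=(-r,r)$ for some $r$. For $a>0$, (3.1) gives
$$\int\Delta\big(p(rz/a),wp(z+t)\big)dz\le\int\Delta\big(p(rz/a),wp(z)\big)dz .$$
Let $w\to0$. Since $\alpha\le1$, the quotient $\Delta(b,wu)/|\Phi(w)|$ converges boundedly to 0 if $b>0$, and to $-u^\alpha$ if $b=0$. It follows that
$$\int_{-a}^ap(z+t)^\alpha dz\le\int_{-a}^ap(z)^\alpha dz.$$
For the odd function $\Psi(z)=\int_0^zp^\alpha$, this reads $\Psi(a+t)+\Psi(a-t)\le2\Psi(a)$. So $\Psi$ is concave on $(0,\infty)$, and $p$ is nonincreasing there. ∎

## 4 Regression consistency with skewed noise

In this section we prove Theorems 2.5 and 2.6. For $0<\lambda\le1$, let
$$K_\lambda(t)=\int p(\lambda z+t)p(z)dz$$
be the density of $\zeta-\lambda\zeta'$. Since $p\in L^2$, it is jointly continuous in $(\lambda,t)$ and tends to 0 as $|t|\to\infty$.

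**Lemma 4.1.** *A noise density belongs to $\mathcal C_2(\infty)$ if and only if*
$$K_\lambda(t)\le K_\lambda(0)\qquad\text{for all }0<\lambda\le1,\ t\ne0. \tag{4.1}$$
*If all these inequalities are strict, the algorithm with bandwidth (2.2) is regression consistent in every scale model and for every admissible $\mathcal H$. If one of them fails, it is inconsistent for some scale model and some admissible $\mathcal H$.*

*Proof.* Let $g=f-f^*$, and let $k_{x,u}$ be the density of $\sigma(x)\zeta-\sigma(u)\zeta'$. By (1.2),
$$e^{-\mathscr R_2(f)}=\iint k_{x,u}\big(g(x)-g(u)\big)d\rho_X(x)d\rho_X(u).$$
If $\lambda=\sigma(u)/\sigma(x)\le1$, then $k_{x,u}(t)=k_{u,x}(-t)=K_\lambda(t/\sigma(x))/\sigma(x)$. Hence (4.1) implies $p\in\mathcal C_2(\infty)$.

Suppose (4.1) fails for some $\lambda$, and let $t_0$ maximize $K_\lambda$. Take two equally likely inputs, with $\sigma=(1,\lambda)$ and $f^*=(0,0)$. Then $(t_0,0)$ minimizes $\mathscr R_2$ and $f^*$ does not. These two functions form an admissible space. Entropy consistency forces $f_{\mathbf z}=(t_0,0)$ with probability tending to 1.

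Finally suppose that the inequalities are strict, and let $\varepsilon>0$. By compactness there is $\delta>0$ with $k_{x,u}(0)-k_{x,u}(t)\ge\delta$ for all $x,u$ and all $\varepsilon\le|t|\le4M$. For $f\in\mathcal H$ we get
$$2\min_b\|g+b\|^2_{L^2_{\rho_X}}=\iint(g(x)-g(u))^2d\rho_Xd\rho_X\le\varepsilon^2+\frac{16M^2}\delta\Big(e^{-\mathscr R_2(f^*)}-e^{-\mathscr R_2(f)}\Big).$$
For $f=f_{\mathbf z}$, the last term tends to 0 in probability. ∎

**Lemma 4.2.** *Let $p$ be as in Definition 2.4, with any mean. The one-sided derivatives of $K_\lambda$ at 0 satisfy*
$$\lambda m^{-2}K_\lambda'(0+)=\mathbf P(L<\lambda L')-\mathbf P(R\le\lambda R'),$$
$$\lambda m^{-2}K_\lambda'(0-)=\mathbf P(L\le\lambda L')-\mathbf P(R<\lambda R').$$

*Proof.* Since $p(z)=m\mathbf P(-L<z<R)$, we have
$$\lambda K_\lambda(t)=\int p(z+t)p(z/\lambda)dz=m^2\,\mathbf E\big[\min(R-t,\lambda R')+\min(L+t,\lambda L')\big]_+ .$$
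The expression in brackets is 1-Lipschitz in $t$ and positive at $t=0$. So one-sided derivatives may be taken under the expectation. ∎

*Proof of Theorem 2.5.* The mean 0 lies in the interior of the support, so $p$ is continuous there.

Assume (4.1). Letting $\lambda\to0$ gives $p(t)\le p(0)$ at every continuity point $t$, so 0 is a mode. Also $K_\lambda'(0+)\le0\le K_\lambda'(0-)$. By Lemma 4.2, the distribution functions of $R/R'$ and $L/L'$ agree at all but countably many points of $(0,1)$. Both laws are invariant under inversion, so they coincide.

Conversely, homometry gives $K_\lambda'(0+)\le0\le K_\lambda'(0-)$. The function $K_\lambda$ is log-concave by Prékopa's theorem [11], which states that marginals of log-concave functions are log-concave. Hence (4.1) holds. ∎

We turn to examples. Any positive variables $R,L$ with finite means are the flank variables of a density, with $m=1/(\mathbf ER+\mathbf EL)$. When they exist, its moments are
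$$\mathbf E\zeta^k=\frac m{k+1}\big(\mathbf ER^{k+1}+(-1)^k\mathbf EL^{k+1}\big). \tag{4.2}$$
If $S$ and $B$ are independent and positive, then
$$R=SB,\qquad L=cS/B$$
are homometric for every $c>0$, because $B/B'$ and $B'/B$ have the same law. The constant $c$ is then free to make the mean zero.

**Example 4.3.** Let $R$ have density proportional to $e^{-z^2-z^{-2}}$ on $(0,\infty)$, and let $L=\sqrt{3/2}\,/R$.

The logarithms of the densities of $R$ and $1/R$ have second derivatives $-2-6z^{-4}$ and $2z^{-2}-2-6z^{-4}$. Both are negative. So both survival functions are log-concave, and so is $p$, which joins them at their common maximum. It is positive and infinitely differentiable.

Put $I_s=\int_0^\infty z^se^{-z^2-z^{-2}}dz$. Inversion gives $I_s=I_{-s-2}$, and integration by parts gives $(s+1)I_s=2I_{s+2}-2I_{s-2}$. Hence
$$\mathbf ER^2=\mathbf EL^2=\tfrac32,\qquad \mathbf ER^4=\tfrac{13}4,\qquad \mathbf EL^4=\tfrac{27}8 .$$
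By (4.2), $\mathbf E\zeta=0$ and $\mathbf E\zeta^3=-m/32$.

Finally, $K_\lambda$ is log-concave, $K_\lambda'(0)=0$, and
$$K_\lambda''(0)=-\lambda^{-1}\int p'(\lambda z)p'(z)dz<0.$$
So (4.1) holds strictly.

**Example 4.4.** Fix $c>1$ and let $N$ be large. Let $S$ be standard exponential. Let $B$ equal $N$ with probability
$$\eta=\frac{(c^2-1)N^2}{(N^2-1)(N^2+c^2)},$$
and 1 otherwise. This choice gives $\mathbf EB^2=c^2\mathbf EB^{-2}$. The flanks $R=SB$ and $L=cS/B$ therefore define a noise density, namely
$$p_N(z)=m_N\begin{cases}(1-\eta)e^{-z}+\eta e^{-z/N},&z\ge0,\\ (1-\eta)e^{z/c}+\eta e^{Nz/c},&z<0.\end{cases}$$
As $N\to\infty$, both $m_N$ and $\mathbf P(\zeta>0)$ tend to $1/(1+c)$. By (4.2), $\mathbf E\zeta^2\asymp N$ and $\mathbf E\zeta^3\asymp N^2$. So the skewness tends to infinity.

**Proposition 4.5.** *For each $c>1$ and all sufficiently large $N$, the density $p_N$ satisfies (4.1) strictly.*

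The proof is a perturbation estimate uniform in $\lambda$, and is given in the appendix. Theorem 2.6 follows from Lemma 4.1, Example 4.3 and Proposition 4.5, taking first $c$ and then $N$ large.

## 5 Weakly heteroskedastic models

In this section we prove Theorem 2.7. The case $\kappa=\infty$ is contained in Theorems 2.3 and 2.6, so we assume $\kappa<\infty$.

### 5.1 Shannon's entropy and noninteger orders

**Proposition 5.1.** *If $\alpha\notin\{2,3,\dots\}$, every log-concave $p\in\mathcal C_\alpha(\kappa)$ is symmetric.*

*Proof.* Take $p$ upper semicontinuous, and let $I\ni0$ be the interior of its support. On $I$ the function $p$ is locally Lipschitz, and $\int_I|(p^\alpha)'|\le2m^\alpha$. Fix $\lambda\in(1,\kappa)$ and $w>0$. By (3.1),
$$J(t)=\int\Delta\big(p(z+t),wp(\lambda z)\big)dz$$
is maximal at $t=0$.

Only points with $p(\lambda z)>0$ contribute to $J$. For these points and all small $|t|$, we have $z+t\in I$ and $p(\lambda z)\le Cp(z+t)$. Indeed, for bounded $z$ the point $z+t$ stays in a compact subset of $I$, and for large $|z|$ the tails of $p$ are monotone.

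Now $\partial_b\Delta(b,u)=b^{\alpha-1}\psi(u/b)$, where $\psi(v)=\int_0^v(1+s)^{\alpha-2}ds$. Fubini's theorem and a change of variable give
$$J(t)-J(0)=\frac1\alpha\int_0^t\int_I\psi\Big(\frac{wp(\lambda(z-\tau))}{p(z)}\Big)(p^\alpha)'(z)\,dz\,d\tau .$$
The inner integral is continuous in $\tau$ by dominated convergence. So the bounded function $r(z)=p(\lambda z)/p(z)$ on $I$ satisfies
$$\int_I\psi(wr)(p^\alpha)'\,dz=0\qquad\text{for all }w>0.$$

By the assumption on $\alpha$, every Taylor coefficient of $\psi$ of positive order is nonzero. Hence $\int_Ir^k(p^\alpha)'dz=0$ for all $k\ge1$. By the Weierstrass theorem, the image of the signed measure $(p^\alpha)'dz$ under $r$ is concentrated at 0. Thus
$$\int_{\{r>c\}}(p^\alpha)'\,dz=0\qquad\text{for all }c>0. \tag{5.1}$$

We first deduce that 0 is a mode. Otherwise we may assume, after a reflection, that all modes are positive. Then $r\le1$ for $z\le0$. For $z>0$, we have $r(z)>1$ exactly when the chord of $\log p$ over $[z,\lambda z]$ has positive slope. This slope is nonincreasing in $z$ and positive for small $z$. So $\{r>1\}$ is a nondegenerate interval on which $p'>0$ almost everywhere, contrary to (5.1).

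It follows that the functions $W_\pm=-\log F_\pm$, with values in $[0,\infty]$, are convex, nondecreasing and lower semicontinuous. They tend to 0 at $-\infty$ and grow superlinearly at $+\infty$. For $\theta>0$, let $y_\pm(\theta)$ be the smallest maximizer of $\theta y-W_\pm(y)$.

Put $s=\log\lambda$. The set $\{r>e^{-\theta s}\}$ consists of 0 and the points $\pm e^y$ with
$$W_\pm(y+s)<W_\pm(y)+\theta s.$$
By convexity, these $y$ form a half-line. Its right endpoint $y_\pm(s,\theta)$ lies in $[y_\pm(\theta)-s,\,y_\pm(\theta)]$ and in the interior of $\{W_\pm<\infty\}$. So (5.1) says that $W_+(y_+(s,\theta))=W_-(y_-(s,\theta))$. The functions $W_\pm$ are left continuous, and letting $s\downarrow0$ gives
$$W_+(y_+(\theta))=W_-(y_-(\theta)),\qquad\theta>0. \tag{5.2}$$

The Legendre transforms $W_\pm^*$ are finite and convex on $(0,\infty)$. For almost every $\theta$ we have $y_\pm(\theta)=(W_\pm^*)'(\theta)$, and therefore
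$$W_\pm(y_\pm(\theta))=\theta^2\big(W_\pm^*(\theta)/\theta\big)'.$$
By (5.2), $W_-^*(\theta)=W_+^*(\theta)+\gamma\theta$ on $(0,\infty)$ for a constant $\gamma$. This identity also holds at $\theta=0$, where both transforms vanish, and for $\theta<0$, where both are infinite.

Transforming back gives $W_-=W_+(\cdot-\gamma)$. This is (3.4), and $\mathbf E\zeta=0$ again forces $\gamma=0$. ∎

### 5.2 Integer orders

**Proposition 5.2.** *For every integer $k\ge2$ and every $1<\kappa<\infty$, the class $\mathcal C_k(\kappa)$ contains an asymmetric density that is supported and concave on $[-1,1]$.*

*Proof.* Rescale so that $\sup\sigma=1$. By (1.2), $\int p_E^k$ is an integral, with positive weights independent of $f$, of the quantities
$$\Gamma(t_1,\dots,t_k)=\int\prod_{i=1}^kp(\lambda_i(z+t_i))\,dz,$$
where $\lambda_i=1/\sigma(x_i)$ and $t_i=f(x_i)-f^*(x_i)$.

If $p$ is log-concave, Lipschitz and compactly supported, then $\Gamma$ is continuously differentiable and, by Prékopa's theorem, log-concave. Also $\Gamma(0)>0$. It therefore suffices to arrange $\nabla\Gamma(0)=0$, that is,
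$$\int\big(p(\lambda_1z)\big)'\prod_{i=2}^kp(\lambda_iz)\,dz=0\qquad\text{for all }\lambda_1,\dots,\lambda_k\in[1,\kappa]. \tag{5.3}$$

Let $N=k^2+1$ and $\delta_j=(4\kappa)^{-j}$. Fix a nonzero $\varphi\in C_c^\infty(1,2)$. For $c\in\mathbb R^N$ and $z\ge0$, put
$$P_c(z)=(1-z^2)_++\sum_{j=1}^Nc_j\varphi(z/\delta_j),\qquad p(z)=\tfrac34P_c(z),\qquad p(-z)=\tfrac34P_{-c}(z).$$
For small $c\ne0$, this is an asymmetric Lipschitz probability density, concave on $[-1,1]$. The integral in (5.3) equals $(3/4)^k(\Lambda(c)-\Lambda(-c))$, where
$$\Lambda(c)=\int_0^\infty\big(P_c(\lambda_1z)\big)'\prod_{i=2}^kP_c(\lambda_iz)\,dz .$$

The integrand depends on $c$ only on the disjoint intervals $(\delta_j/\kappa,2\delta_j)$. On the $j$th interval substitute $z=\delta_jv$, so that
$$P_c(\lambda_iz)=1-\lambda_i^2\delta_j^2v^2+c_j\varphi(\lambda_iv).$$
Expanding the product gives
$$\Lambda(c)=\Lambda(0)+\sum_{a=1}^k\sum_{b=0}^{k-1}C_{ab}\,\pi_{ab}(c),\qquad \pi_{ab}(c)=\sum_{j=1}^Nc_j^a\delta_j^{2b},$$
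where the $C_{ab}$ depend only on $\varphi$ and the $\lambda_i$. Hence (5.3) holds once all the $\pi_{ab}(c)$ with $a$ odd vanish.

These are fewer than $N$ continuous odd functions of $c$. By the Borsuk–Ulam theorem, they have a common zero on every sphere centered at the origin of $\mathbb R^N$. Choose such a zero on a small sphere. The mean of $p$ is a multiple of $\pi_{11}(c)$, so it vanishes too. ∎

Propositions 5.1 and 5.2 complete the proof of Theorem 2.7.

## 6 Fixed bandwidth

In this section we prove Proposition 2.8.

Let $A\subset\mathcal X$ satisfy $0<\rho_X(A)<1$. Draw $X_1$ and $X_2$ independently from $\rho_X$ conditioned on $A$ and on its complement, and put $D=\sigma(X_1)\zeta-\sigma(X_2)\zeta'$. The derivative of $\mathcal E_h(f^*+t\mathbf 1_A)$ at $t=0$ is a nonzero multiple of $\Theta(1/(2h^2))$, where
$$\Theta(s)=\mathbf E\big[De^{-sD^2}\big].$$
So $\Theta(1/(2h^2))=0$ whenever $f^*$ minimizes $\mathcal E_h$.

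For (i), suppose this holds for a given $h$ in all two-point models. There $D=a\zeta-b\zeta'$ with arbitrary $a,b>0$. Letting $b\to0$ and varying $a$ gives
$$\int_0^\infty z\big(p(z)-p(-z)\big)e^{-sz^2}dz=0\qquad\text{for all }s>0.$$
By uniqueness of Laplace transforms, $p$ is symmetric.

For (ii), take $A=\{\sigma\le a\}$ with $0<\rho_X(A)<1$. Let $k$ be the least odd integer with $\mathbf E\zeta^k\ne0$. The odd moments of $D$ of order below $k$ vanish, while
$$\mathbf ED^k=\big(\mathbf E\sigma(X_1)^k-\mathbf E\sigma(X_2)^k\big)\mathbf E\zeta^k\ne0 .$$
Hence $\Theta(s)\sim Cs^{(k-1)/2}$ as $s\downarrow0$, with $C\ne0$. Since $\Theta$ is analytic on $(0,\infty)$, its positive zeros have no accumulation point in $[0,\infty)$. This proves Proposition 2.8. ∎

As an illustration, take the noise of Example 4.3 on two equally likely inputs with different scales. Let $f^*=0$ and $\mathcal H=[-M,M]^2$. The algorithm is regression consistent under (2.2), by Theorem 2.6. It is also regression consistent when $h\to\infty$ and $h^2/\sqrt n\to0$, by [5, Theorem 2.7].

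For every fixed $h$ outside a countable set, however, the derivative above is nonzero, so $\min_{\mathcal H}\mathcal E_h<\mathcal E_h(f^*)$. By the uniform convergence in [5, Proposition 3.4], $\mathcal E_h(f_{\mathbf z})$ tends to this minimum in probability. Since $\mathcal E_h$ is continuous and unchanged by adding constants, the algorithm is inconsistent for all these bandwidths.

## Appendix: Proof of Proposition 4.5

Put $m_\infty=1/(1+c)$. Let $p_\infty(z)=m_\infty e^{-z}$ for $z\ge0$ and $p_\infty(z)=m_\infty e^{z/c}$ for $z<0$. This density is log-concave and has homometric flanks, although its mean is not zero. Since $\eta N\to0$,
$$\varepsilon_N:=\|p_N-p_\infty\|_1+\|p_N'-p_\infty'\|_1+\|p_N'-p_\infty'\|_\infty\to0 .$$

Write $K^N$ and $K^\infty$ for the functions $K_\lambda$ of these two densities. Both are twice continuously differentiable, with
$$K'(t)=\int p'(\lambda z+t)p(z)dz,\qquad K''(t)=-\frac1\lambda\int p'(\lambda z)\,p'(z-t/\lambda)\,dz .$$
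By Lemma 4.2, both have derivative zero at the origin. All constants below depend only on $c$.

The difference $H=K^N-K^\infty$ satisfies $|H|+|H'|+\lambda|H''|\le C\varepsilon_N$ and $H'(0)=0$. Therefore
$$|H(t)-H(0)|\le2C\varepsilon_N\,\nu_\lambda(t),\qquad \nu_\lambda(t):=\min\{t^2/\lambda,\ |t|,\ 1\}. \tag{A.1}$$

Next we bound $K^\infty(0)-K^\infty(t)$ from below. The integrands defining $K^\infty(0)$ and $-\lambda(K^\infty)''(0)$ are nonnegative. Restricting them to $z>0$ gives
$$m_\infty^2/2\le K^\infty(0)\le m_\infty,\qquad -\lambda(K^\infty)''(0)\ge m_\infty^2/2,$$
where the upper bound follows from $p_\infty\le m_\infty$.

By continuity of translations in $L^1$, there is $\delta>0$, independent of $\lambda$, such that $-\lambda(K^\infty)''(t)\ge m_\infty^2/4$ for $|t|\le\delta\lambda$. Thus
$$K^\infty(0)-K^\infty(t)\ge\frac{m_\infty^2t^2}{8\lambda},\qquad|t|\le\delta\lambda .$$
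In particular, $\log K^\infty(0)-\log K^\infty(\pm\delta\lambda)\ge m_\infty\delta^2\lambda/8$. Log-concavity then gives
$$K^\infty(t)\le K^\infty(0)\,e^{-m_\infty\delta|t|/8},\qquad|t|\ge\delta\lambda .$$

Together these estimates give $K^\infty(0)-K^\infty(t)\ge c_1\nu_\lambda(t)$ for all $t$ and all $0<\lambda\le1$, with $c_1>0$. By (A.1),
$$K^N(0)-K^N(t)\ge(c_1-2C\varepsilon_N)\,\nu_\lambda(t).$$
For large $N$, this is positive for all $t\ne0$ and all $0<\lambda\le1$. ∎
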